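# Congestion versus path length in single-source unsplittable flow

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *single-source unsplittable flow* problem, each of $k$ demands must travel from a common source to its sink along one path. We assume that no demand exceeds any capacity. When the edges have lengths, the congestion and the *total* length of the flow can be approximated within constant factors at the same time. We ask whether this remains true for the length of the *longest* path.

The answer is no, unless P=NP. For all constants $C$ and $\alpha$, it is NP-hard to distinguish instances that have edge-disjoint paths of length at most $L$ from instances in which every routing of congestion at most $C$ has a path longer than $\alpha L$. This holds for unit demands, capacities and lengths, both in undirected graphs and in acyclic digraphs. Against fractional routings we obtain an unconditional bound: for fixed $C$, the longest path may have to grow by a factor $\Omega((\log\log k)^{1/C})$.

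On the positive side, one efficiently computable routing of congestion $2+\varepsilon$ approximates the demand-weighted $\ell_p$ norm of the path lengths within $3p/\varepsilon$ for every $p\ge1$, and the longest path within $O(\varepsilon^{-1}\log(k/\varepsilon))$. For each fixed congestion strictly between 2 and 3, the orders $p$ and $\log k$ are optimal against fractional routings. For congestion 3 and above, a gap remains between our bounds.

## 1 Introduction

An instance of *single-source unsplittable flow* consists of a network with edge capacities $c_e$, a source $s$, and $k$ commodities with sinks $t_i$ and demands $\rho_i$. A routing assigns one $s$-$t_i$ path to each commodity. Its *congestion* is the largest ratio between the load of an edge and its capacity. As usual, the smallest capacity is at least the largest demand. Kleinberg [12] gave the first constant-factor approximation for congestion, Kolliopoulos and Stein [13] improved and simplified it, and Dinitz, Garg and Goemans [8] reached the factor 2.

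Suppose that every edge also has a length, such as a delay or a hop count. The lengths of the paths can be summarized in several ways.

**total cost.** Add up the lengths, weighted by demand. Kolliopoulos and Stein [13] approximate cost and congestion simultaneously within constant factors, in directed and undirected graphs alike. Skutella [19] attains the optimal cost with congestion 3. Recently Kumar and Swamy [14] obtained constant-factor cost with an overload of only a constant times the largest demand.

**dilation.** Take the length of the longest path. This is the relevant measure when every virtual circuit must meet a delay bound.

**$\ell_p$ cost.** Take the demand-weighted $\ell_p$ norm of the lengths, which interpolates between the other two.

The guarantee in [13] controls the average commodity. Can it be extended to every commodity? Say that an algorithm achieves *congestion $C$ and stretch $\alpha$* if, whenever some routing respects the capacities and has dilation $L$, it finds a routing of congestion at most $C$ and dilation at most $\alpha L$. We ask whether $C$ and $\alpha$ can both be constants.

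There are reasons to expect so. With unit demands and capacities, the problem without lengths is a maximum flow problem. If moreover all sinks coincide, then $C=\alpha=2$ is easy: at least half of the paths of a minimum-cost integral flow have length at most $2L$, and each of them can be used twice. Finally, a common source always offers detours. A path can adopt the beginning of any path that it meets, and one such exchange gives length at most $2L$.

**Our results.** We show that no pair of constants is achievable unless P=NP, and that every $\ell_p$ cost with fixed $p$ does admit constants.

**Hardness of approximation.** For all constants $C$ and $\alpha$, achieving congestion $C$ and stretch $\alpha$ is NP-hard (Theorem 5.1). The instances have unit demands, capacities and lengths, and may be taken undirected or directed acyclic. Unless NP has quasi-polynomial-time algorithms, fixed congestion $C$ forces stretch $\Omega((\log\log n)^{1/C})$ on $n$-vertex graphs.

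**Integrality gap.** With unit demands and capacities, rounding a fractional routing to fixed congestion $C$ may increase the dilation by a factor $\Omega((\log\log k)^{1/C})$. Keeping this factor constant may require congestion $\Omega(\log\log\log k)$ (Theorem 4.1).

**All norms at once.** For $0<\varepsilon\le1$ we compute a single routing of congestion $2+\varepsilon$ that competes with every fractional routing respecting the capacities. It loses a factor $3p/\varepsilon$ in $\ell_p$ cost, for all $p\ge1$ simultaneously, and $O(\varepsilon^{-1}\log(k/\varepsilon))$ in dilation (Theorem 3.1).

**Congestion below three.** For every fixed congestion strictly between 2 and 3, the worst-case losses against fractional routings are $\Theta(p)$ and $\Theta(\log k)$. The lower bounds hold even for equal demands (Theorem 6.1). For fixed $C\ge3$ we do not determine the loss in dilation, which lies between $\Omega((\log\log k)^{1/C})$ and $O(\log k)$.

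The lower bounds work by making detours accumulate. We build a network in which any routing of congestion $C$ slightly delays *all* the paths through some vertex. The router chooses that vertex, so behind every candidate we place a scaled copy of an instance already known to be hard. Path lengths in the good solution never exceed 1, while the unavoidable dilation grows by a fixed amount at each repetition.

**Related work.** Length-bounded disjoint paths are NP-hard to find even between two vertices [11]. Their maximum number is hard to approximate [9], and the natural relaxation has a large gap [4]; see [10] for recent algorithms. Those lower bounds concern disjoint paths under a strict length bound. By the remark above, no single-pair lower bound survives congestion 2 and stretch 2.

For hop bounds, randomized rounding [16] gives stretch 1 with logarithmic congestion. Srinivasan and Teo [20] approximate the *sum* of congestion and dilation within a constant, which allows the congestion to be as large as the dilation. With many sources, congestion is hard to approximate even without lengths [6, 7]. We know of no earlier result that excludes constant congestion together with constant stretch for a single source.

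Our building blocks are nested systems of intervals, which come from machine minimization. The tree in Section 4 is the familiar gap example for that problem (see [5]), and the system in Section 5 is a variant of the layered construction of Chuzhoy and Naor [7]. We prove the properties that we need from scratch. The new step is the recursion that turns such systems into unbounded stretch.

The algorithm computes a minimum-cost flow under enlarged capacities, in the spirit of resource augmentation [18], and rounds it by [8]. Its analysis combines a region-growing estimate (compare [15]) with the integration used to prove Doob's maximal inequality. Very small demands are routed separately, as in [13].

## 2 Preliminaries

Graphs are directed or undirected, and edge $e$ has length $\ell_e\ge0$. Paths are simple, and $\ell(P)$ denotes the length of $P$. Several commodities may share a sink. Logarithms are to base 2 unless written $\ln$.

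A *fractional routing* $x$ gives each commodity $i$ a probability distribution $(x_{iP})$ on $s$-$t_i$ paths. The load of $e$ is $\sum_i\rho_i\sum_{P\ni e}x_{iP}$, and $x$ is *feasible* if every load is at most the capacity. A *routing* is a fractional routing with one path per commodity. We write

$$\mathrm{cost}_p(x)=\Big(\sum_{i,P}\rho_i\,x_{iP}\,\ell(P)^p\Big)^{1/p},\qquad \mathrm{dil}(x)=\max\{\ell(P): x_{iP}>0\text{ for some }i\}.$$

Our algorithm assumes the following.

A1. A feasible fractional routing exists.

A2. Demands lie in $(0,1]$ and capacities are at least 1.

We use three known results. In the first two, a *flow* sends $\rho_i$ units from $s$ to $t_i$ for every $i$.

**Theorem 2.1** [8] *Given a flow $f$ in a digraph, one can find in polynomial time a routing that uses only arcs with $f_a>0$ and puts load at most $f_a+\max_i\rho_i$ on each arc $a$.*

**Theorem 2.2** (see [1]) *Let $f$ be a minimum-cost flow in a digraph with capacities $u_a$ and costs $\ell_a$. There are vertex potentials $\pi$ with $\pi_s=0$ such that, for every arc $a=(v,w)$,*

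$$f_a>0\ \Rightarrow\ \pi_w\ge\pi_v+\ell_a,\qquad f_a<u_a\ \Rightarrow\ \pi_w\le\pi_v+\ell_a .$$

A LABEL COVER instance is a bipartite graph with sides $U$ and $V$, an alphabet $\Sigma$, and a map $\phi_{vu}:\Sigma\to\Sigma$ for every edge $uv$. A labeling $A:U\cup V\to\Sigma$ *satisfies* $uv$ if $\phi_{vu}(A(v))=A(u)$.

**Theorem 2.3** [2, 3, 17] *For every $\sigma>0$ there is an alphabet for which it is NP-hard to distinguish* LABEL COVER *instances where some labeling satisfies all edges (yes-instances) from those where every labeling satisfies at most a fraction $\sigma$ of the edges (no-instances).*

## 3 The approximation algorithm for path lengths

In this section we show that spare capacity makes the paths of a minimum-cost flow short in every norm. An undirected edge is treated as two opposite arcs, each with the capacity and length of the edge.

**Lemma 3.1** *Let $r>1$, and let $f$ be a minimum-cost flow for the capacities $rc_a$, with potentials $\pi$ as in Theorem 2.2. Write $\pi_i$ for the potential of $t_i$. Every $s$-$t_i$ path in the support of $f$ has length at most $\pi_i$. Moreover, for every fractional routing $x$ that is feasible for the capacities $c$, and every $p\ge1$,*

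$$\Big(\sum_i\rho_i\pi_i^p\Big)^{1/p}\le\frac{rp}{r-1}\,\mathrm{cost}_p(x).$$

**Proof.** The first claim follows by summing $\pi_w-\pi_v\ge\ell_a$ along the path. In particular $\pi_i\ge0$.

For $\tau\ge0$ let $S_\tau=\{v:\pi_v>\tau\}$, and let $D(\tau)$ be the total demand of the sinks in $S_\tau$. The source is outside $S_\tau$ and no flow leaves $S_\tau$, so exactly $D(\tau)$ units enter it. Call an arc $a=(v,w)$ *steep* if $\pi_w>\pi_v+\ell_a$. Steep arcs have $f_a=rc_a$. Hence the capacities $c_a$ of the steep arcs entering $S_\tau$ add up to at most $D(\tau)/r$.

For an $s$-$t_i$ path $P$, let $T_{iP}$ be the set of $\tau\in[0,\pi_i)$ for which some non-steep arc of $P$ enters $S_\tau$. A non-steep arc $a$ does so for an interval of values of length at most $\ell_a$. Thus $T_{iP}$ has measure at most $\ell(P)$. For every other $\tau\in[0,\pi_i)$, the path enters $S_\tau$ on a steep arc. Since $x$ is feasible,

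$$D(\tau)\le \frac{D(\tau)}r+\sum_{i,P}\rho_ix_{iP}\,\mathbf 1[\tau\in T_{iP}].$$

Multiply by $p\tau^{p-1}$ and integrate over $\tau\ge0$. With $Z=\sum_i\rho_i\pi_i^p$ we obtain

$$\Big(1-\frac1r\Big)Z\le p\sum_{i,P}\rho_ix_{iP}\,\ell(P)\,\pi_i^{p-1}\le p\,\mathrm{cost}_p(x)\,Z^{1-1/p},$$

where the last step is Hölder's inequality. The lemma follows. ∎

ALGORITHM SLACK_ROUTING$(\varepsilon)$

**Step 1.** Call a commodity *small* if $\rho_i\le\varepsilon/(2k)$, and *large* otherwise. Route every small commodity on a shortest path.

**Step 2.** Compute a minimum-cost flow $f$ for the large commodities under the capacities $(1+\varepsilon/2)c_a$. Cancel directed cycles until its support is acyclic.

**Step 3.** Route the large commodities by applying Theorem 2.1 to $f$. Output the combined routing $g$.

**Theorem 3.1** *Assume A1 and A2, and let $0<\varepsilon\le1$.* SLACK_ROUTING *runs in polynomial time and outputs a routing $g$ of congestion at most $2+\varepsilon$. For every feasible fractional routing $x$ and every $p\ge1$,*

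$$\mathrm{cost}_p(g)\le\frac{3p}{\varepsilon}\,\mathrm{cost}_p(x),\qquad \mathrm{dil}(g)\le\frac9\varepsilon\ln\Big(\frac{3k^2}{\varepsilon}\Big)\,\mathrm{dil}(x).$$

**Proof.** Canceling cycles preserves optimality, and afterwards an undirected edge is used in only one direction. The load of $e$ is therefore at most $(1+\varepsilon/2)c_e+1+\varepsilon/2\le(2+\varepsilon)c_e$.

Apply Lemma 3.1 to the large commodities with $r=1+\varepsilon/2$, so that $r/(r-1)\le3/\varepsilon$. A large commodity receives a path of length at most $\pi_i$. A small commodity receives a path no longer than any of its paths in $x$. Adding the two contributions to $\mathrm{cost}_p(g)^p$ proves the first bound.

For a large commodity $i$, the same lemma gives

$$\frac{\varepsilon}{2k}\,\pi_i^p\le\Big(\frac{3p}{\varepsilon}\Big)^p k\,\mathrm{dil}(x)^p.$$

Take $p=\ln(3k^2/\varepsilon)\ge1$. Then $(2k^2/\varepsilon)^{1/p}<3$, and the second bound follows. ∎

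## 4 An integrality gap for every congestion

In this section we describe the recursion behind all our lower bounds. We first state it for an abstract system of nested intervals and then apply it to a tree.

An *$h$-level system* is a finite forest whose nodes are called *options*. The roots have level 1, their children have level 2, and so on up to level at most $h$. The options of each level are partitioned into *jobs*. The options of each job are partitioned into pairs of *twins*, one *left* and one *right*. Twins of level at least 2 have the same parent.

A *transversal* selects one option of every job. The system is *forcing* if every transversal contains an option of level $h$ together with all its ancestors.

An *$N$-schedule* assigns weights $y_o\ge0$ to the options, with weight zero on right twins, such that:

- the weights of each job add up to $N$ at levels below $h$, and to 1 at level $h$;
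- the weights of any option and its ancestors add up to at most 1.

The schedule is *integral* if all weights are 0 or 1.

We turn a system into a graph, its *frame*. Each option $o$ receives a path $W_o$, its *track*, drawn from left to right.

- If $o$ has no children, $W_o$ is a single edge.
- The *span* of a pair of twins is the track of the left twin followed by the track of the right twin. The two tracks meet at the *center* of the pair. Their other ends are their *outer ends*.
- If $o$ has children, $W_o$ is the concatenation of the spans of its pairs of children, in any order.
- The spans of the pairs of level 1 are vertex-disjoint.

Two tracks are nested if one option is an ancestor of the other, and are edge-disjoint otherwise. All track edges have length 0.

Now add a source $s$ and a vertex $v_J$ for every job $J$. Fix numbers $0\le a_1\le\dots\le a_h$. For each option of level $j$, add an *entry edge* from $s$ to its outer end. For each pair in a job $J$ of level $j$, add an *exit edge* from its center to $v_J$. These edges are said to have level $j$, and each has length $a_j/2$.

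In the directed version, tracks point to the right, entry edges leave $s$, and exit edges enter $v_J$. This digraph is acyclic. For an option $o$, let $Q_o$ be the path formed by its entry edge, its track and its exit edge. It has length $a_j$ if $o$ has level $j$, and it is a directed path if $o$ is a left twin.

**Lemma 4.1** *Let $J$ be a job of level $j$, and let $P$ be an $s$-$v_J$ path in the undirected frame. Then $P$ contains an edge of level greater than $j$, or $P$ traverses the track of an option of $J$ from its outer end to the center.*

**Proof.** The last edge of $P$ is the exit edge at the center $z$ of some pair in $J$. Let $X$ be the set of interior vertices of the span of this pair. Consider an option that is neither in the pair nor a descendant of it. Its track contains the span or shares no edge with it, so neither end of that track is in $X$. Hence the only edges meeting $X$ are the edges of the span, the exit edge at $z$, and edges of level greater than $j$.

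Consider the last edge on which $P$ enters $X$. It is not the exit edge at $z$, because $P$ ends with that edge. If it does not have level greater than $j$, it is an end edge of the span. In that case $P$ follows the span from an outer end to $z$. ∎

Fix integers $C,\alpha\ge1$ and set

$$h=C+1,\qquad a_j=(4\alpha)^{j-h}\quad(1\le j\le h).$$

Let $I$ be an instance with $N$ commodities and unit demands and capacities, and let $\mathcal F$ be an $h$-level system. The instance $\mathcal F\circ I$ is obtained from the frame of $\mathcal F$, with unit capacities, as follows.

- For each job $J$ of level $h$, make $v_J$ the sink of one unit demand.
- For each job $J$ of level $j<h$, take a new copy of $I$, multiply its lengths by $1-a_j$, and identify its source with $v_J$. The commodities of the copy keep their sinks but now start at $s$.

The operation applies to undirected graphs and to acyclic digraphs. Each copy meets the rest of the graph only in $v_J$. A path to a sink of the copy therefore consists of an $s$-$v_J$ path in the frame followed by a path in the copy.

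**Lemma 4.2** *Suppose that $\mathcal F$ has an $N$-schedule and that $I$ has a feasible fractional routing of dilation at most 1. Then $\mathcal F\circ I$ also has a feasible fractional routing of dilation at most 1. If the schedule and the given routing are integral, the new routing can be taken integral.*

**Proof.** Send $y_o$ units along $Q_o$ for every left twin $o$. An entry or exit edge carries at most one unit. The options whose tracks contain a given track edge are one option and its ancestors, so a track edge also carries at most one unit.

A job of level $h$ receives one unit, on paths of length $a_h=1$. A job of level $j<h$ receives $N$ units. Share them equally among the commodities of its copy, or give each commodity one of the $N$ paths in the integral case. Continue inside the copy with the given routing. The resulting paths have length at most $a_j+(1-a_j)=1$. ∎

**Lemma 4.3** *Let $\mathcal F$ be forcing and let $0\le\beta\le\alpha$. Suppose that every routing of $I$ with congestion at most $C$ has dilation at least $\beta$. Then every routing of $\mathcal F\circ I$ with congestion at most $C$ has dilation at least $\beta+\alpha(4\alpha)^{-C}$.*

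**Proof.** Fix a routing of congestion at most $C$. A commodity *belongs* to $J$ if its sink is $v_J$ or lies in the copy attached there. Call a job $J$ of level $j$ *delayed* if every commodity belonging to it uses an edge of level greater than $j$ before reaching $v_J$. Jobs of level $h$ are never delayed.

Suppose that no job is delayed. By Lemma 4.1, every job then has a commodity whose path contains the track of one of its options. These options form a transversal, which contains $h$ options with nested tracks. The corresponding commodities are distinct, since they belong to different jobs. An edge of the innermost track thus carries $h>C$ paths, a contradiction.

So some job $J$ of level $j\le C$ is delayed. Each of its commodities travels at least $a_{j+1}/2=2\alpha a_j$ to reach $v_J$. Inside the copy these commodities form a routing of congestion at most $C$, so one of them travels at least $(1-a_j)\beta$ further. Its path has length at least

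$$2\alpha a_j+(1-a_j)\beta\ \ge\ \beta+\alpha a_j\ \ge\ \beta+\alpha(4\alpha)^{-C}.\qquad ∎$$

Let $I_0$ consist of one vertex, which is both the source and the sink of a unit demand. Its dilation is 0. By Lemma 4.3, applying the operation $(4\alpha)^C$ times with forcing systems raises the unavoidable dilation to $\alpha$.

**Theorem 4.1** *For all integers $C,\alpha\ge1$ there are an undirected instance and a directed acyclic instance, with unit demands and capacities, such that:*

1. *some feasible fractional routing has dilation at most 1;*
2. *every routing of congestion at most $C$ has dilation at least $\alpha$;*
3. *the number of commodities satisfies $\log\log k\le(4\alpha)^C\log(C+1)+\log\log(4C+4)$.*

*In particular, $\alpha=\Omega((\log\log k)^{1/C})$ for fixed $C$, and $C=\Omega(\log\log\log k)$ for fixed $\alpha$.*

**Proof.** Given $N$, define a system $\mathcal T_N$ with one job of level 1. Every option of level below $h$ has a job of its own, whose options are its children. Jobs of level below $h$ have $hN$ pairs, and jobs of level $h$ have $h$ pairs.

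Weight $1/h$ on every left twin is an $N$-schedule. The system is forcing: start at the selected option of level 1, and repeatedly pass to the selected option in the job of the current option.

Let $I_{q+1}=\mathcal T_{k_q}\circ I_q$, where $k_q$ is the number of commodities of $I_q$. For $q=(4\alpha)^C$, Lemmas 4.2 and 4.3 give the first two properties.

The system $\mathcal T_N$ has $(2hN)^{j-1}$ jobs of level $j$, so

$$k_{q+1}=k_q\sum_{j=1}^{C}(2hk_q)^{j-1}+(2hk_q)^C\le2(2hk_q)^C.$$

This gives $4hk_{q+1}\le(4hk_q)^h$. Hence $k_q\le(4h)^{h^q}$, which is the third property. ∎

## 5 A hardness result for congestion and stretch

In this section we replace $\mathcal T_N$ by a system that has an integral schedule for yes-instances of LABEL COVER and is forcing for no-instances. Keep $h=C+1$. Let $H=h!$, and apply Theorem 2.3 with $\sigma=1/(2H^2)$.

A *claim* is a pair $(v,b)\in V\times\Sigma$. Claims $(v,b)$ and $(v',b')$ *conflict* if $v$ and $v'$ have a common neighbor $u$ with $\phi_{vu}(b)\ne\phi_{v'u}(b')$. No claim conflicts with itself.

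**Lemma 5.1** *In a no-instance, for any maps $A_1,\dots,A_t:V\to\Sigma$ with $t\le H$, there are $v_1,\dots,v_t\in V$ such that the claims $(v_i,A_i(v_i))$ conflict pairwise.*

**Proof.** Call $u\in U$ *poor* for $A_i$ if $\phi_{vu}(A_i(v))$ takes fewer than $H$ values as $v$ ranges over the neighbors of $u$. Label $V$ by $A_i$, and give each poor vertex its most frequent value. This satisfies at least a fraction $1/H$ of the edges at poor vertices. Those edges therefore form at most a fraction $H\sigma$ of all edges.

Since $tH\sigma<1$, some $u$ is poor for none of the maps. Choose neighbors $v_1,\dots,v_t$ of $u$ one at a time so that the values $\phi_{v_iu}(A_i(v_i))$ are distinct. ∎

Given $N$, we build a system $\mathcal L_N$ level by level. Every option carries a claim. Two options of level $j$ are *opposed* if, for each $i\le j$, their ancestors of level $i$ carry conflicting claims. Here an option counts as its own ancestor of level $j$.

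- At level 1 there is a job $J(v)$ for every $v\in V$. For each $b\in\Sigma$, it has $N$ pairs of twins carrying the claim $(v,b)$.
- For $2\le j\le h$, a *base* is a set $B$ of $j$ pairwise opposed options of level $j-1$. There is a job $J(B,v)$ of level $j$ for every base $B$ and every $v\in V$. For each $o\in B$ and $b\in\Sigma$, it has $N$ pairs of twins that are children of $o$ and carry the claim $(v,b)$.

**Lemma 5.2** *For a yes-instance, $\mathcal L_N$ has an integral $N$-schedule. For a no-instance, $\mathcal L_N$ is forcing.*

**Proof.** Suppose that $A$ satisfies all edges. Call the claims $(v,A(v))$ *true* and all others *false*. True claims do not conflict.

Let $B$ be a base for level $j$. For each $i\le j-1$, at most one member of $B$ has a true claim at its ancestor of level $i$. Since $|B|=j$, some $o_B\in B$ has only false claims on itself and its ancestors.

In $J(B,v)$, give weight 1 to the $N$ left twins that are children of $o_B$ and carry $(v,A(v))$. At level $h$, use only one of them. In $J(v)$, give weight 1 to the $N$ left twins carrying $(v,A(v))$. Every option of weight 1 has a true claim, and all its proper ancestors have false claims. Hence no option of weight 1 is a proper ancestor of another, and we have an integral schedule.

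Now take a no-instance and any transversal. We show by induction on $j$ that there are $H/j!$ pairwise opposed options of level $j$, each selected together with all its ancestors.

The selected options of the jobs $J(v)$ define a map $V\to\Sigma$. Applying Lemma 5.1 to $H$ copies of this map settles the case $j=1$.

For $j\ge2$, divide the $H/(j-1)!$ options of the previous level into $t=H/j!$ bases $B_1,\dots,B_t$. Let $A_i(v)$ be the label in the claim of the selected option of $J(B_i,v)$. Take $v_1,\dots,v_t$ from Lemma 5.1. The selected options of the jobs $J(B_i,v_i)$ carry pairwise conflicting claims. Their parents lie in different bases, so they are distinct members of the previous family. These $t$ options are therefore pairwise opposed, and all their ancestors are selected.

The case $j=h$ says that the system is forcing. ∎

**Theorem 5.1** *Fix integers $C,\alpha\ge1$. Given a simple unweighted graph, a source $s$, distinct sinks $t_1,\dots,t_k$ and an integer $L$, it is NP-hard to distinguish the following cases:*

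- *there are edge-disjoint $s$-$t_i$ paths, each with at most $L$ edges;*
- *every choice of $s$-$t_i$ paths with at most $C$ paths per edge contains a path with more than $\alpha L$ edges.*

*Moreover, for each fixed $C$ there is $c>0$ such that no polynomial-time algorithm achieves congestion $C$ and stretch $c(\log\log n)^{1/C}$ on such instances with $n$ vertices, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. Both statements hold for undirected graphs and for acyclic digraphs.*

**Proof.** Run the recursion of Section 4 with $\alpha'=3\alpha$ in place of $\alpha$. That is, let $I_{q+1}=\mathcal L_{k_q}\circ I_q$, and stop after $q^*=(4\alpha')^C$ steps. The sinks of the resulting instance are distinct. By Lemmas 4.2 and 5.2, a yes-instance gives edge-disjoint paths of length at most 1. By Lemmas 4.3 and 5.2, a no-instance forces dilation at least $3\alpha$ at congestion $C$.

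Let $m$ be the number of edges. Replace each edge $e$ by a path of $\lfloor m\ell_e\rfloor+2$ edges, and put $L=3m$. The new graph is simple and has $O(m^2)$ vertices, since all lengths are at most 1. A path of length at most 1 now has at most $L$ edges. A path of length at least $3\alpha$ has more than $\alpha L$ edges.

It remains to bound the size. Let $M$ be the larger of $|V||\Sigma|$ and the size of the LABEL COVER instance, and put $Y=2hMN$. If $\mathcal L_N$ has $n_j$ options of level $j$, then $n_1\le Y$ and $n_j\le Y n_{j-1}^{\,j}$. Hence

$$n_j\le Y^{\,j!\sum_{i=1}^{j}1/i!}\le Y^{2H}.$$

Let $z_q$ be the number of edges plus the number of commodities of $I_q$. A frame has at most three edges and one job per option, so

$$z_{q+1}\le(3+z_q)\,h\,(2hMz_q)^{2H}\le(2hMz_q)^{2H+2}.$$

It follows that $2hMz_{q+1}\le(2hMz_q)^{2H+3}$. As $z_0=1$, we get $z_q\le(2hM)^{(2H+3)^q}$. The construction takes time polynomial in this bound, which is polynomial in $M$ for fixed $C$ and $\alpha$.

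For the second statement, fix $C$ and choose the largest integer $\alpha$ with $(2H+3)^{q^*}\le\log M$. Then $\alpha=\Theta((\log\log M)^{1/C})$, and the reduction takes time $M^{O(\log M)}$. The graph satisfies $\log\log n=O(\log\log M)$. For small enough $c$, an algorithm with the stated guarantee would thus distinguish the two cases. ∎

## 6 Equal demands and congestion below three

In this section we show that Theorem 3.1 has the right dependence on $k$ and $p$ when the congestion is below 3. The instances of Section 4 grow quickly because each step attaches many copies of the previous instance. Below congestion 3, one copy is enough.

**Theorem 6.1** *Let $R\ge4$ be even and let $q\ge1$. There are an undirected instance and a directed acyclic instance, each satisfying A2 and having $k\le(3R^2)^q$ commodities of equal demand, such that:*

1. *some feasible fractional routing has dilation at most 1;*
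2. *every routing of congestion less than $3-6/(R+2)$ has dilation at least $q/2$.*

*Consequently, for each fixed congestion bound strictly between 2 and 3, the worst-case loss against feasible fractional routings is $\Theta(\log k)$ for dilation and $\Theta(p)$ for $\ell_p$ cost, as $k$ and $p$ grow.*

**Proof.** All demands equal $d=R/(R+2)$. Start with a single vertex that is the source and the sink of one commodity. Given an instance with $N$ commodities, form a two-level system as follows.

There is one job $J$ of level 1, with $RN$ pairs. Each of its $2RN$ options has a job of its own, whose options are its children. In the directed case such a job has $R$ pairs, and we call its left twins *usable*. In the undirected case it has $R/2$ pairs, and all its options are usable. Either way it has $R$ usable options.

Build the frame with $a_1=0$ and $a_2=1$. Give track edges capacity 1, and give entry and exit edges capacity 2. Attach the previous instance at $v_J$ without scaling. Make the vertex of each job of level 2 the sink of $R+1$ new commodities. The number of commodities becomes $N+2RN(R+1)\le3R^2N$.

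For the fractional routing, spread the old commodities evenly over the paths $Q_o$ of the left twins of $J$, and then continue as before. These paths have length 0. Spread the commodities of each job of level 2 evenly over its usable options, whose paths have length 1. A track edge carries at most

$$\frac dR+\frac{d(R+1)}R=1,$$

and an entry or exit edge carries less than 2. So the first property is preserved.

Now consider a routing of congestion less than $3d=3-6/(R+2)$. Each track edge carries at most two paths. By Lemma 4.1, each commodity of a job of level 2 traverses the track of one of its options from the outer end to the center. In the digraph this must be a left twin, so the option is usable in both cases. There are $R+1$ commodities and $R$ usable options, so two commodities share a track.

Hence the track of every option of $J$ has an edge that already carries two paths, and no old commodity can traverse it completely. By Lemma 4.1, every old commodity uses an edge of level 2, of length $1/2$, before it reaches $v_J$. Each step therefore adds $1/2$ to the unavoidable dilation, which proves the second property.

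Finally, fix a congestion bound between 2 and 3, and choose $R$ so that $3-6/(R+2)$ exceeds it. The loss in dilation is at least $q/2=\Omega(\log k)$.

For $\ell_p$ cost, our fractional routing has cost at most $(dk)^{1/p}$. Every routing within the congestion bound has cost at least $d^{1/p}q/2$. For $p\ge\log(3R^2)$, take $q=\lfloor p/\log(3R^2)\rfloor$. Then $k^{1/p}\le2$, and the loss is at least $q/4=\Omega(p)$. Theorem 3.1 supplies the matching upper bounds. ∎
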